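# Tight Bounds on the Number of Unrecoverable Units in Low-Rank Panel Experiments without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra, Tran, Vu, and Zampetakis (2026) state that every unit's treatment-effect trajectory in an $n\times m$ low-rank panel can be estimated without overlap, provided that the matrix $P$ of relative propensity fluctuations has small operator norm. We show that no estimator has this guarantee, and we find the optimal guarantee that replaces it.

Suppose the signals have rank $r$ and incoherence $\mu$, and $\|P\|_{\rm op}\le\nu\sqrt m$ with $\nu\ge1$. The worst-case number of unrecoverable units is then of order $k^*=r\mu^2\nu^2$. Under mild size conditions, the minimax error of the $k$th worst unit has order $\min\{1,r\nu/\sqrt k\}$ below this threshold and $\min\{\sqrt{k^*/n},r\nu/\sqrt k\}$ above it, with no logarithmic gap. The lower bound comes from Gold codes and holds with known propensities and no noise. A polynomial-time estimator attains it without the propensities and reports which units are reliable.

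When $k^*/n$ is a small multiple of $\mu^{-2}$ or less, discarding an $O(k^*/n)$ fraction of the units and of the times removes the dependence on $P$ altogether. Both fractions are optimal.

## 1 Introduction

An experiment that randomizes the same units many times can reveal how each unit responds to treatment. The classical requirement is *overlap*: every unit must have a reasonable chance of receiving either action at every time. Eligibility rules often prevent this. In a mobile-health trial, for instance, a participant may be unavailable for prompts during working hours. Low-rank models suggest a remedy, since what is never observed for one unit might be inferred from the others [ABDIK21]. This paper determines how far that remedy goes.

**Signal–noise model.** There are $n$ units and $m\ge n$ times. The potential outcomes under action $a\in\{0,1\}$ are $Y(a)=A(a)+E(a)$, where $A(a)$ has low rank and $E(a)$ is centered noise. Unit $i$ receives action $a$ at time $j$ with unknown probability $p_{ij}(a)$. The target is $M=A(1)-A(0)$. For an estimate $\widehat M$, write

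$$\mathrm{err}_k=\text{the $k$th largest of the numbers }\ \|\widehat M_i-M_i\|_2/\sqrt m,\qquad i\in[n].$$

**Row-wise guarantees without overlap.** Mehrotra, Tran, Vu, and Zampetakis [MTVZ26] replace overlap by two weaker conditions. The row averages $\bar p_i(a)$ of the propensities must be bounded below, and the matrices

$$P(a)_{ij}=p_{ij}(a)/\bar p_i(a)-1$$

must have small operator norm. For bounded signals of rank $r$ and incoherence $\mu$, and for $\|P(a)\|_{\rm op}\le\nu\sqrt m$, their Theorem 3.2 and Corollary 3.3 assert

$$\mathrm{err}_1\le\widetilde O\big(r^{3/2}\mu(1+\nu)/\sqrt n\big).\tag{1.1}$$

They ask whether the dependence on $P$ can be sharpened, particularly for very heterogeneous designs.

**Limitations of prior guarantees.**

- The bound (1.1) fails already at $\nu=1$. Suppose the treatment acts only during the first half of the experiment. Treat one unit exactly during the second half, and randomize all the others fairly. This design has $\nu=1$, yet it carries no information about that unit's effect (Proposition 3.5 and Remark A.1).
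- Results on deterministic matrix completion [HSS14, BJ14, FNPPW21] do allow such designs, but under these assumptions they control only aggregate error. The Frobenius bound of [FNPPW21] gives $\mathrm{err}_k\lesssim r\nu/\sqrt k$, plus a noise term. At accuracy of order $n^{-1/2}$, this may exclude a constant fraction of the units, and it does not say which ones.

> **Question.** How many units can a design with $\|P(a)\|_{\rm op}\le\nu\sqrt m$ make unrecoverable? Can they be identified from the data, and how well can the others be estimated?

### 1.1 Our contributions

We answer all three parts up to constant factors. The governing quantities are

$$k^*=r\mu^2\nu^2\qquad\text{and}\qquad\beta=k^*/n.$$

**Informal Assumption 1.1.** The signals are bounded and $\mu$-incoherent, with rank at most $r$. The noise entries are independent and bounded by $\sigma\le1$. The averages $\bar p_i(a)$ are bounded below, and $\|P(a)\|_{\rm op}\le\nu\sqrt m$. There is no condition on the singular values.

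**Theorem 1.2 (Error of the $k$th worst unit, informal).** *For $\nu\ge1$, the minimax value of $\mathrm{err}_k$ has order*

$$\min\Big\{1,\frac{r\nu}{\sqrt k}\Big\}\quad\text{if }k\le ck^*,\qquad\qquad\min\Big\{\sqrt{\frac{k^*}{n}},\frac{r\nu}{\sqrt k}\Big\}\quad\text{if }k\ge Ck^*.$$

*One polynomial-time estimator attains both rates. It flags $O(k^*)$ units, and every other unit has error $O(\sqrt{k^*/n})$.*

Consider the most favorable incoherence, $\mu^2\asymp r$. Then $\Theta(r^2\nu^2)$ units can be forced to have constant error, however large the panel is. All the remaining units can be estimated to within $O(r\nu/\sqrt n)$. So the linear dependence on $\nu$ in (1.1) is correct, and cannot be improved, once $O(k^*)$ units are set aside. The correct prefactor is $\sqrt r\,\mu$.

The remaining dependence on $\nu$ comes entirely from a small set of times.

**Theorem 1.3 (Discarding times, informal).** *If $\nu\ge1$ and $\beta\le c/\mu^2$, a polynomial-time estimator discards an $O(\beta)$ fraction of the units and of the times. On what remains, every unit has error $O\big(\sigma\mu\sqrt{r/n}+\sigma\sqrt{\log n/m}\big)$. Neither fraction can be reduced by more than a constant factor.*

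For fixed $r$ and $\mu$, this allows $\|P\|_{\rm op}$ to be a small constant times $\sqrt{mn}$. In that regime the right side of (1.1) does not tend to zero.

**Technical novelty (see also Section 4).** The lower bound rests on a matrix with entries in $\{0,\pm1\}$, rank $d$, and side $d^2/2$, whose zeros form a Ramanujan graph of density one half. The upper bounds rest on an inequality that counts the units on which a regression can be ill-conditioned. It holds for all incoherent subspaces at once, so it can be reused within an iteration although the design provides no fresh samples.

### 1.2 Additional Related Works

Entrywise guarantees and guarantees for linear functionals are known without overlap when the observations contain suitable complete blocks [ADSS26, BBK26]. We assume only a spectral condition on the design.

Bhojanapalli and Jain [BJ14] study completion from expanders; see also [BV20]. They observe that ordinary incoherence does not permit exact recovery of every matrix from a fixed pattern, and they impose a stronger condition. Our Proposition 3.5 is a quantitative relative of that observation. Our main theorems keep ordinary incoherence and measure exactly what is lost. Our construction also shows that the linear dependence on rank in the approximation bounds of [BJ14] and [FNPPW21] is necessary (Remark B.2).

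Kelner et al. [KLLST23] complete 99% of the rows and columns of a low-rank matrix from uniformly random samples. Hazan et al. [HKKMS23] let an estimator abstain on some entries and bound its average error on the rest. From [KLLST23] we borrow the idea of dropping and later repairing rows. We also borrow the splitting of an error into a part with small Frobenius norm and a part with small operator norm.

Our algorithms use other familiar ingredients: principal component regression [ASSS21], the Fantope relaxation [VCLR13], alternating least squares [JNS13], and singular value projection [JMD10]. The character sum in Lemma B.1 is due to Gold [Gol68]. Alon [Alo94] used related codes to build pseudorandom graphs with extremal orthonormal labelings.

## 2 Preliminaries

**Notation.** For a matrix $F$, $F_i$ is its $i$th row, viewed as a column vector, and $F_{IJ}$ is its submatrix on rows $I$ and columns $J$. We write $\|F\|_{2,\infty}=\max_i\|F_i\|_2$ and $\|F\|_\infty=\max_{ij}|F_{ij}|$. The symbols $\circ$ and $\otimes$ denote entrywise and Kronecker products. The identity is $\mathrm{Id}$, and $\mathbf 1$ is an all-ones vector or matrix. Constants $c,C,C_0$ depend only on the parameter $q$ of Assumption 3.1.

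**Assignment and observed data.** The indicators $D_{ij}\sim\mathrm{Ber}(p_{ij})$ are independent, with $p_{ij}\in[0,1]$. Put $D(1)=D$ and $D(0)=\mathbf 1-D$. Let $p_{ij}(a)=\mathbb E D_{ij}(a)$ and $\bar p_i(a)=m^{-1}\sum_jp_{ij}(a)$. The analyst sees $D$ and

$$Y^{\rm obs}=D(1)\circ Y(1)+D(0)\circ Y(0).$$

**Leverage and incoherence.** Let $A=U\Sigma V^\top$ be a compact singular value decomposition. The *row leverages* of $A$ are the numbers $\|U_i\|_2^2$, and its *column leverages* are the numbers $\|V_j\|_2^2$. As in [MTVZ26], an $n\times m$ matrix is *$\mu$-incoherent* if these are at most $\mu^2/n$ and $\mu^2/m$, respectively. This normalization forces $\mu^2\ge\operatorname{rank}A$.

## 3 Our Main Results

**Assumption 3.1 (Regularity conditions).** Fix $r\in\mathbb N$, $\mu\ge\sqrt r$, $\nu\ge0$, $\sigma\in[0,1]$, and $q\in(0,1/2]$. For each action $a$:

1. **(Signal)** $A(a)$ is $\mu$-incoherent, has rank at most $r$, and satisfies $\|A(a)\|_\infty\le1$.
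2. **(Noise)** The entries of $E(a)$ are independent, centered, and bounded by $\sigma$ in absolute value. The noise is independent of $D$.
3. **(Design)** $\min_i\bar p_i(a)\ge q$ and $\|P(a)\|_{\rm op}\le\nu\sqrt m$.
4. **(Size)** $m\ge n\ge C_0\mu^2(r+\log n)$, for a sufficiently large $C_0\ge1$.

This assumption is in force throughout. Our estimator uses two subroutines.

**Subroutine $\mathrm{Sub}_\star(X,\kappa)$**, for $\star\in\{\mathrm{op},\mathrm F\}$. Minimize $\|X(\mathrm{Id}-\Gamma)\|_\star$ over symmetric $\Gamma$ satisfying

$$0\preceq\Gamma\preceq\mathrm{Id},\qquad\operatorname{tr}\Gamma\le r,\qquad\max_j\Gamma_{jj}\le\kappa.$$

Return a matrix $\widehat V$ whose columns are an orthonormal basis for the eigenspaces of $\Gamma$ with eigenvalue at least $1/2$.

**Subroutine $\mathrm{Fit}(\widehat V)$**, given weights $W$ and weighted outcomes $Z$. For a row $i$, compute $G_i=\sum_jW_{ij}\widehat V_j\widehat V_j^\top$.

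- If $G_i\succeq\mathrm{Id}/2$, *certify* the row and set $\widehat A_i=\widehat VG_i^{-1}\widehat V^\top Z_i$.
- Otherwise, *flag* the row and set $\widehat A_i=\widehat V\widehat V^\top Z_i$.

If $\widehat V$ has no columns, certify the row and return zero.

> **Algorithm 1 (Certified row regression).** Input: $D$, $Y^{\rm obs}$, $r$, $\mu$.
>
> 1. Split the units into two parts by independent fair coins.
> 2. For each action $a$:
>    - (a) Set $\hat p_i=m^{-1}\sum_jD_{ij}(a)$, $W_{ij}=D_{ij}(a)/\hat p_i$ (with $0/0=0$), and $Z=W\circ Y^{\rm obs}$.
>    - (b) For each part $I$, compute $\widehat V=\mathrm{Sub}_{\rm op}(Z_{I,[m]},\mu^2/m)$. Apply $\mathrm{Fit}(\widehat V)$ to the rows of the *other* part.
>    - (c) Clip the entries to $[-1,1]$ to obtain $\widehat A(a)$.
> 3. Return $\widehat M=\widehat A(1)-\widehat A(0)$ and the set $\widehat I$ of units certified for both actions.

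**Running time.** The algorithm solves four semidefinite programs and at most $2n$ linear systems of dimension at most $2r$. We treat these computations as exact. An additive error $\eta$ in a program's objective only adds $2\eta$ to the bound in Lemma C.2.

**Main results.** Call an event *unavoidable* if there are two noiseless instances, with the same design and satisfying Assumption 3.1, such that every estimator incurs the event with probability at least $1/2$ on one of them. The estimator may be randomized and may know the design.

**Theorem 3.2 (Lower bound).** *Let $r\ge2$, $\mu^2\ge8r$, $\nu\ge1$, and $1\le k\le n/8$.*

*(a) If $k\le k^*/128$, then $\mathrm{err}_k\ge\frac1{32}\min\{1,r\nu/\sqrt k\}$ is unavoidable.*

*(b) The event $\mathrm{err}_k\ge\frac1{32}\min\{1,r\nu/\sqrt k,\sqrt\beta\}$ is unavoidable.*

*(c) Suppose $\beta\le1$, and let $(x,y)$ be either $\big(\frac{\beta}{64},\frac{r}{16\mu^2}\big)$ or $\big(\frac r{\mu^2},\frac{\beta}{1024}\big)$. For estimators that also output sets $I\subseteq[n]$ and $J\subseteq[m]$, it is unavoidable that*

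$$|I^c|\ge xn,\quad\text{or}\quad|J^c|>ym,\quad\text{or}\quad\|(\widehat M-M)_{IJ}\|_{2,\infty}\ge\sqrt{ym}.$$

**Theorem 3.3 (Upper bound).** *With probability $1-O(n^{-2})$, Algorithm 1 satisfies the following.*

*(a) At most $Cr\mu^2(1+\nu)^2$ units lie outside $\widehat I$, and*

$$\max_{i\in\widehat I}\frac{\|\widehat M_i-M_i\|_2}{\sqrt m}\le C\Big(\frac{\mu(1+\sqrt r\,\nu)}{\sqrt n}+\sqrt{\frac{\log n}{m}}\Big).$$

*(b) For every $k$, $\mathrm{err}_k\le C\min\{1,(\sqrt r+r\nu)/\sqrt k\}$.*

*(c) If $\nu\le1/(8\mu)$, then $\widehat I=[n]$.*

Let $\mathcal R_k$ be the infimum of those $t$ for which some estimator achieves $\mathrm{err}_k\le t$ with probability at least $2/3$ on every instance. The two theorems immediately give the following.

**Corollary 3.4 (Minimax rates).** *Let $r\ge2$, $\mu^2\ge8r$, $\nu\ge1$, $k\le n/8$, and $k^*m\ge n\log n$. Then*

$$\mathcal R_k\asymp\begin{cases}\min\{1,\ r\nu/\sqrt k\},&k\le k^*/128,\\[2pt]\min\{\sqrt{k^*/n},\ r\nu/\sqrt k\},&k\ge Ck^*.\end{cases}$$

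**Special Case I (Nearly row-homogeneous designs).** For $\nu\le1/(8\mu)$, Theorem 3.3 gives

$$\mathrm{err}_1\le C\big(\mu/\sqrt n+\sqrt{\log n/m}\big).$$

Thus a guarantee of the form (1.1) does hold in this range, without the factor $r^{3/2}$. The range is optimal up to a constant.

**Proposition 3.5 (One lost unit).** *If $\mu\ge2$ and $\nu\ge2/\mu$, then $\mathrm{err}_1\ge\frac12\min\{1,\nu\}$ is unavoidable, even with signals of rank one.*

**Special Case II (Highly heterogeneous designs).** For large $\nu$, it pays to discard some times as well.

**Theorem 3.6 (Discarding times).** *Let $\nu\ge1$ and $\beta\le c/\mu^2$, and let $T$ be a positive even integer. An algorithm with the inputs of Algorithm 1 runs in time $\mathrm{poly}(m,T)$ and returns $\widehat M,\widehat I,\widehat J$ such that, with probability $1-O(n^{-2})$,*

$$|\widehat I^c|\le C\beta n,\qquad|\widehat J^c|\le C\beta m,$$

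$$\frac{\|(\widehat M-M)_{\widehat I\widehat J}\|_{2,\infty}}{\sqrt m}\le C\sigma\Big(\mu\sqrt{\frac rn}+\sqrt{\frac{\log n}m}\Big)+C\mu2^{-T}.$$

Without noise, this error is arbitrarily small. For small enough $c$ we have $C\beta\le r/(16\mu^2)$, so Theorem 3.2(c) shows that both discarded fractions have optimal order.

## 4 Technical Overview

**Step 1 (Hiding a signal).** We seek two admissible signals that differ only where the treatment is never given. Direct sums of rank-one examples can damage order $k^*$ units, but the resulting errors fall short of Theorem 3.2 by a factor $\sqrt r$. To gain this factor, we need a bounded matrix $B$ of rank $d\asymp r$ whose support is spectrally within $O(1/d)$ of uniform, in relative terms.

If $B$ has entries in $\{0,\pm1\}$, its support is $B\circ B$, which has rank at most $d^2$. The centered support must therefore spread its spectrum over order $d^2$ directions, the most available. Gold codes achieve this.

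**Step 2 (Keeping incoherence).** A signal supported on a few units is not incoherent. We therefore repeat the rows of $B$ across the whole panel, and change signs only in a few copies, on which the design hides the support. This produces the lost units. The transposed construction produces the lost times.

**Step 3 (Counting bad units).** The Gram matrices in $\mathrm{Fit}$ satisfy

$$G_i-\mathrm{Id}=\sum_j(W_{ij}-1)\widehat V_j\widehat V_j^\top.$$

Together they are the image under $W-\mathbf 1$ of a single array of squared norm $O(r\mu^2/m)$. Hence only $O(k^*)$ of them can be far from the identity. For every other unit, incoherence converts an aggregate bound on the subspace error into a row-wise bound.

**Step 4 (Removing the bias).** We alternate regressions on rows and on columns. Up to small terms, the remaining error is $(\mathrm{Id}-\Pi_U)A(\mathrm{Id}-\Pi_V)$, where $\Pi_U$ and $\Pi_V$ project onto the current subspaces. Large singular values of $A$ contribute only at second order. Small singular values contribute a matrix with incoherent factors, which the design samples accurately. One projected gradient step then halves the error. Flagged rows and columns are tested again in later rounds, so their number does not accumulate.

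## 5 Conclusion

A spectral bound on the propensities substitutes for overlap on all but $\Theta(r\mu^2\nu^2)$ units, and a set of this size containing the exceptions can be found from the data. It protects every unit only when $\nu\lesssim1/\mu$.

Our results assume exact low rank, and we have not optimized the dependence on $q$. The matching rates for all $k$ require $\nu\ge1$. It also remains open whether Theorem 3.6 extends from $\beta\lesssim1/\mu^2$ to $\beta\lesssim r/\mu^2$, and whether the factor $\sqrt r$ in its noise term can be removed.

## References

- [ABDIK21] S. Athey, M. Bayati, N. Doudchenko, G. Imbens, K. Khosravi. Matrix completion methods for causal panel data models. *JASA*, 2021.
- [ADSS26] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
- [Alo94] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.
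- [ASSS21] A. Agarwal, D. Shah, D. Shen, D. Song. On robustness of principal component regression. *JASA*, 2021.
- [BBK26] A. Bordino, T. Berrett, O. Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.
- [BJ14] S. Bhojanapalli, P. Jain. Universal matrix completion. *ICML*, 2014. arXiv:1402.2324.
- [BV20] S. Burnwal, M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: Exact and stable recovery. arXiv:1908.00963.
- [FNPPW21] S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. *IEEE Trans. Inf. Theory*, 2021. Numbering follows arXiv:1910.13986.
- [Gol68] R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Trans. Inf. Theory*, 1968.
- [HKKMS23] E. Hazan, A. Kalai, V. Kanade, C. Mohri, Y. J. Sun. Partial matrix completion. *NeurIPS*, 2023.
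- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- [HSS14] E. Heiman, G. Schechtman, A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures & Algorithms*, 2014.
- [JMD10] P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. *NIPS*, 2010.
- [JNS13] P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.
- [KLLST23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.
- [LMSS07] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- [MTVZ26] A. Mehrotra, P. Tran, V. H. Vu, M. Zampetakis. Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.
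- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [VCLR13] V. Q. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *NIPS*, 2013.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Additional Discussion and Preliminaries

### A.1 Additional Remarks on Assumption 3.1

**Remark A.1 (Relation to [MTVZ26]).** Take $m=n$, $\mu=2$, and $\nu=1$ in Proposition 3.5. Its instances have rank one, $\bar p_i(a)=1/2$, and $p_{ij}(a)/\bar p_i(a)\le2$. Their leading singular values are at least $n/2$. For large $n$ they therefore satisfy Assumption 3.1 of [MTVZ26], including its signal-to-noise condition.

That paper requires $p_{ij}\in(0,1)$. To meet this, replace the propensities $0$ and $1$ by $(mn)^{-2}$ and $1-(mn)^{-2}$. This preserves the row averages, decreases $\|P(a)\|_{\rm op}$, and changes each law by at most $1/(mn)$ in total variation. Every estimator then has error at least $1/2$ with probability at least $1/2-o(1)$ on one of the instances. This contradicts Theorem 3.2 and Corollaries 3.3 and 3.5 of [MTVZ26].

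The discrepancy arises in Step 2 of their Section 4. Their Theorem 4.2 multiplies the norm of the deterministic perturbation by $\sqrt{m+n}$, and this factor is absent when the theorem is applied. Our example does not concern their row-homogeneous case $P=0$.

**Remark A.2 (Exact rank).** The assumptions of [MTVZ26] allow a remainder of operator norm $O(\sqrt m)$, although their proof uses exact rank. A remainder of that size can occupy one entire row, so it must be restricted in any row-wise upper bound. For lower bounds, exact rank only strengthens the statement.

### A.2 Some Classical Results

**(F1) Entrywise products.** For matrices of compatible sizes,

$$\|Q\circ(LR^\top)\|_{\rm op}\le\|Q\|_{\rm op}\|L\|_{2,\infty}\|R\|_{2,\infty}.$$

This follows by applying Cauchy–Schwarz to $x^\top(Q\circ LR^\top)y=\sum_t(x\circ L_{\cdot t})^\top Q(y\circ R_{\cdot t})$. Moreover, every $A$ of rank at most $r$ has a factorization $A=LR^\top$ with $\|L\|_{2,\infty}\|R\|_{2,\infty}\le\sqrt r\|A\|_\infty$ [LMSS07].

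**(F2) Random matrices** [Ver18, Theorem 4.4.5]. Let $n\le m$. An $n\times m$ matrix with independent centered entries bounded by $K$ has operator norm at most $CK\sqrt m$, with probability at least $1-2e^{-m}$.

**(F3) Projections** [HKZ12]. Let $g$ have independent centered coordinates bounded by $K$, and let $V$ be a fixed matrix with $d$ orthonormal columns. Then $\|V^\top g\|_2\le CK\sqrt{d+t}$ with probability at least $1-e^{-t}$.

**(F4) Matrix Chernoff** [Tro12, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\mathbb ES\succeq\lambda\,\mathrm{Id}$. For $\delta\in(0,1)$, we have $S\succeq(1-\delta)\lambda\,\mathrm{Id}$ with probability at least $1-de^{-\delta^2\lambda/(2L)}$.

**(F5) Restriction.** Let $A=U\Sigma V^\top$, let $U_I$ consist of the rows of $U$ in $I$, and suppose $U_I^\top U_I\succeq\alpha\,\mathrm{Id}$. Then for every matrix $F$ and $\star\in\{\mathrm{op},\mathrm F\}$,

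$$\|AF\|_\star\le\alpha^{-1/2}\|A_{I,[m]}F\|_\star.$$

Also, the row leverages of any $A_{IJ}$ are at most $\alpha^{-1}$ times those of $A$. Indeed, its column space lies in the range of the projector $U_I(U_I^\top U_I)^{-1}U_I^\top$. The same statements hold for columns.

## B Proofs of the Lower Bounds

In every construction, $A(0)=\mathbf 1$ and the noise is zero. We give two signals $A^\pm(1)$ that differ only where $p_{ij}=0$. The output of any estimator then has the same law under both. If every possible output is bad for at least one of the two instances, the bad event is unavoidable.

### B.1 Proof of Proposition 3.5

Let $\ell=\lfloor m\min\{1,\nu^2\}/2\rfloor$. The hypotheses and $m\ge\mu^2$ give

$$\ell\ge m\min\{1,\nu^2\}/4\ge m/\mu^2.$$

Set $A^\pm(1)=u^\pm v^\top$, where $u^\pm=(\pm1,1,\dots,1)^\top$ and $v$ is the indicator of $[\ell]$. The nonzero leverages are $1/n$ and $1/\ell$, so both signals are $\mu$-incoherent.

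Put $p_{1j}=0$ for $j\le\ell$ and $p_{1j}=1$ for $\ell<j\le2\ell$. Put $p_{ij}=1/2$ elsewhere. All row averages equal $1/2$, and $\|P(a)\|_{\rm op}=\sqrt{2\ell}\le\nu\sqrt m$.

The first rows of $M^+$ and $M^-$ are at distance $2\sqrt\ell$. Hence every output has $\mathrm{err}_1\ge\sqrt{\ell/m}\ge\frac12\min\{1,\nu\}$ for one of the two instances. ∎

### B.2 A low-rank matrix with pseudorandom support

**Lemma B.1.** *Let $d=2^t$ with $t$ odd, and let $N=d^2/2$. There is a matrix $B\in\{0,\pm1\}^{N\times N}$ such that:*

1. *$B=XX'^\top/\sqrt{2d}$, where $X,X'\in\{\pm1\}^{N\times d}$ and $X^\top X=X'^\top X'=N\,\mathrm{Id}$.*
2. *The sign matrix $H=2B\circ B-\mathbf 1$ has zero row and column sums, and $\|H\|_{\rm op}=d$.*

*Proof.* Let $\mathbb F$ be the field with $d$ elements, and let $\chi(z)=(-1)^{\operatorname{Tr}z}$. We have $\chi(z^2)=\chi(z)$, and $\sum_z\chi(yz)=0$ for $y\ne0$. Since $t$ is odd, $\chi(1)=-1$ and cubing permutes $\mathbb F\setminus\{0\}$.

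Partition $\mathbb F$ into sets $S,S'$ of size $d/2$. Index the rows of $X$ by $S\times\mathbb F$ and those of $X'$ by $S'\times\mathbb F$. In both matrices, the entry in row $(x,y)$ and column $z\in\mathbb F$ is $\chi(xz^3+yz)$. Summing over $y$ gives $X^\top X=X'^\top X'=N\,\mathrm{Id}$. Define $B=XX'^\top/\sqrt{2d}$.

The entry of $XX'^\top$ at $((x,y),(x',y'))$ is

$$g=\sum_z\chi(\alpha z^3+\zeta z),\qquad\text{where }\alpha=x+x'\ne0\text{ and }\zeta=y+y'.$$

Square this sum and write the second variable as $z+\omega$:

$$g^2=\sum_\omega\chi(\alpha\omega^3+\zeta\omega)\sum_z\chi(\alpha z^2\omega+\alpha z\omega^2)=\sum_\omega\chi(\alpha\omega^3+\zeta\omega)\sum_z\chi\big(z^2\alpha\omega(1+\alpha\omega^3)\big).$$

The inner sum equals $d$ if $\omega=0$ or if $\omega=\omega_\alpha$, the unique solution of $\alpha\omega^3=1$. Otherwise it vanishes. Therefore $g^2=d(1-\chi(\zeta\omega_\alpha))\in\{0,2d\}$. So $B$ has entries in $\{0,\pm1\}$, and

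$$H_{(x,y),(x',y')}=-\chi\big((y+y')\,\omega_{x+x'}\big).$$

Summing over $y$ or over $y'$ shows that the column and row sums vanish.

The vectors $\phi_\omega=(\chi(y\omega))_{y\in\mathbb F}$ are orthogonal, with squared norm $d$. The $(x,x')$ block of $H$ is $-\phi_\omega\phi_\omega^\top$ with $\omega=\omega_{x+x'}$. The map $\alpha\mapsto\omega_\alpha$ is injective, so the off-diagonal blocks of $HH^\top$ vanish. Its $(x,x)$ block is

$$d\sum_{x'\in S'}\phi_{\omega_{x+x'}}\phi_{\omega_{x+x'}}^\top,$$

which is $d^2$ times a nonzero orthogonal projector. Thus $\|H\|_{\rm op}=d$. ∎

**Remark B.2.** The zeros of $B$ form a regular bipartite graph of degree $\Delta=d^2/4$ with second singular value $\sqrt\Delta$. The matrices $B$ and $-B$ have rank $d$, optimal incoherence, and root-mean-square entry $1/\sqrt2$. They agree on every edge of this graph. Hence the factor $\mathrm{rank}/\sqrt\Delta$ that results from [BJ14, Theorem 4.1] and [FNPPW21, Theorem 9] cannot be replaced by $o(\mathrm{rank})/\sqrt\Delta$, for any estimator.

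### B.3 Proof of Theorem 3.2

Let $d$ be the largest of $2,8,32,\dots$ that is at most $r$. Then $r/4<d\le r$, and $r^2/32\le N\le n/16$.

**Lemma B.3.** *Let $0<h\le n/4$, and suppose that (i) $h\le k^*/64$ or (ii) $h\ge rn/\mu^2$. There are two admissible noiseless instances, with the same design and the same law of the data, such that each of at least $h$ rows of $M^+-M^-$ has exactly $m'/2$ entries equal to $\pm2$. Here*

$$\frac{m'}m\ge\frac18\min\Big\{1,\frac{N\nu^2}{h}\Big\}\ge\frac18\min\Big\{1,\frac{r^2\nu^2}{32h}\Big\}.\tag{B.1}$$

*Proof.* **Block size.** Let $n'=Ns$ be the smallest multiple of $N$ that is at least $h$. Then $n'\le h+N\le n/2$. Put

$$m^\circ=m\min\{1,N\nu^2/(2n')\}.$$

Since $\nu\ge1$ and $m\ge2n'$, we have $m^\circ\ge N$. Let $m'=N\ell$ be the largest multiple of $N$ that is at most $m^\circ$, so that $m'\ge m^\circ/2$. Together with $n'\le2\max\{h,N\}$ and $\nu\ge1$, this gives (B.1).

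**Signals in case (i).** Let $s_0=\lfloor n/N\rfloor$. Let $z^\pm\in\{\pm1\}^{s_0}$ have its first $s$ coordinates equal to $\pm1$ and the rest equal to $1$. Set

$$A^\pm(1)=B\otimes(z^\pm\mathbf 1_\ell^\top),$$

padded with zeros to size $n\times m$. By Lemma B.1(1), the rank is $d$. The nonzero row leverages equal $d/(Ns_0)\le2d/n\le\mu^2/n$, and the nonzero column leverages equal $d/m'$. Now $1/8\ge d/\mu^2$, and (i) gives

$$\frac{N\nu^2}{8h}\ge\frac{4d^2}{r\mu^2}\ge\frac d{\mu^2}.$$

So (B.1) yields $d/m'\le\mu^2/m$.

**Signals in case (ii).** Let $z^\pm$ instead have length $\lfloor m/N\rfloor$, with its first $\ell$ coordinates equal to $\pm1$ and the rest equal to $1$. Set $A^\pm(1)=B\otimes(\mathbf 1_s(z^\pm)^\top)$, padded with zeros. The column leverages are at most $2d/m\le\mu^2/m$. The row leverages are at most $d/n'$, which is at most $\mu^2/n$ by (ii).

**Design.** In both cases, $A^+(1)-A^-(1)$ equals $2B\otimes\mathbf 1_{s\times\ell}$ on an $n'\times m'$ submatrix and vanishes elsewhere. Let $\widetilde H$ equal $H\otimes\mathbf 1_{s\times\ell}$ on that submatrix and zero elsewhere. Set

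$$p_{ij}=(1-\widetilde H_{ij})/2.$$

The rows of $\widetilde H$ sum to zero. Hence $\bar p_i(a)=1/2$ and $P(0)=-P(1)=\widetilde H$. Furthermore,

$$\|\widetilde H\|_{\rm op}^2=d^2s\ell=2n'm'/N\le\nu^2m.$$

The two signals differ exactly where $\widetilde H_{ij}=1$, and there $p_{ij}=0$. Each row of the submatrix contains $m'/2$ such entries. ∎

**Parts (a) and (b).** Suppose $h\ge2k$. On each of at least $2k$ rows, $M^+$ and $M^-$ are at distance $\sqrt{2m'}$. On each such row, any output is at distance at least $\sqrt{m'/2}$ from one of them. So for one of the two instances,

$$\mathrm{err}_k\ge\sqrt{\frac{m'}{2m}}\ge\frac14\min\Big\{1,\frac{r\nu}{\sqrt{32h}}\Big\}.$$

Take $h=2k$ for (a), and $h=\max\{2k,rn/\mu^2\}$ for (b).

**Part (c).** Take $h=xn$. This satisfies (i) for the first pair and (ii) for the second. In both cases (B.1) gives $m'\ge4ym$. Suppose $|I^c|<xn$ and $|J^c|\le ym$. Then one of the rows from Lemma B.3 is retained, together with at least $m'/2-ym\ge ym$ of its differing entries. The two targets are at distance at least $2\sqrt{ym}$ on these entries, so the output is at distance at least $\sqrt{ym}$ from one of them. ∎

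**Remark B.4.** These instances do not rely on weak signals: the nonzero singular values of $A^\pm(1)$ are all equal, and are at least $\sqrt{mn}/(2\mu)$. Also, every row of $B$ sums to $N/\sqrt{2d}$. In case (i), even the time-averaged effect of each lost unit therefore differs between the instances by at least $\sqrt{2d}/\mu^2$.

## C Proofs of the Upper Bounds

It suffices to treat one action, which we omit from the notation. Write $A=U\Sigma V^\top$ and $w=2/q$. Note that $Z=W\circ(A+E)$.

### C.1 Three technical lemmas

**Lemma C.1.** *With probability $1-O(n^{-2})$, the following hold.*

1. *$|\hat p_i/\bar p_i-1|\le1/5$ for all $i$. In particular, $0\le W_{ij}\le w$.*
2. *$\|W-\mathbf 1\|_{\rm op}\le C(1+\nu)\sqrt m$ and $\|W\circ E\|_{\rm op}\le C\sigma\sqrt m$.*
3. *$\|Z-A\|_{\rm op}\le C(1+\sqrt r\,\nu)\sqrt m$.*
4. *$U_I^\top U_I\succeq\mathrm{Id}/4$ for both parts $I$ of the split.*

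*Proof.* Item 1 follows from Hoeffding's inequality, and item 4 from (F4) with $L=\mu^2/n$. Both use Assumption 3.1(4).

Let $\Xi_{ij}=(D_{ij}-p_{ij})/\bar p_i$ and $\Theta=\operatorname{diag}(\bar p_i/\hat p_i)$, so that $W=\Theta(\mathbf 1+P+\Xi)$. For a fixed matrix $F$ with $\|F\|_\infty\le1$,

$$W\circ F-F=\Theta(P\circ F+\Xi\circ F)+(\Theta-\mathrm{Id})F.$$

On the event in item 1, $\|\Theta\|_{\rm op}\le5/4$. Since $\Theta_{ii}^{-1}-1=(\Xi\mathbf 1_m)_i/m$,

$$\|(\Theta-\mathrm{Id})F\|_{\rm F}\le\tfrac54\|\Xi\mathbf 1_m\|_2/\sqrt m\le\tfrac54\|\Xi\|_{\rm op}.$$

By (F2), both $\Xi$ and $\Xi\circ F$ have operator norm at most $C\sqrt m$. Hence

$$\|W\circ F-F\|_{\rm op}\le\tfrac54\|P\circ F\|_{\rm op}+C\sqrt m.$$

Apply this with $F=\mathbf 1$ and with $F=A$. In the second case, (F1) gives $\|P\circ A\|_{\rm op}\le\sqrt r\,\nu\sqrt m$. Finally, apply (F2) to $W\circ E$, conditionally on $D$. ∎

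**Lemma C.2.** *Let $\widehat V=\mathrm{Sub}_\star(X,\kappa)$ and $\Pi=\widehat V\widehat V^\top$. Then $\widehat V$ has at most $2r$ columns, and $\|\widehat V\|_{2,\infty}^2\le2\kappa$. If $F$ has rank at most $r$ and column leverages at most $\kappa$, then*

$$\|F(\mathrm{Id}-\Pi)\|_\star\le4\|X-F\|_\star.$$

*Proof.* The first two claims follow from $\Pi\preceq2\Gamma$.

The projector onto the row space of $F$ is feasible, so $\|X(\mathrm{Id}-\Gamma)\|_\star\le\|X-F\|_\star$. Therefore $\|F(\mathrm{Id}-\Gamma)\|_\star\le2\|X-F\|_\star$. Finally, $\mathrm{Id}-\Pi=(\mathrm{Id}-\Gamma)f(\Gamma)$, where $f(t)=1/(1-t)$ for $t<1/2$ and $f(t)=0$ otherwise. Since $\|f(\Gamma)\|_{\rm op}\le2$, the claim follows. ∎

The next lemma is deterministic and applies to matrices of any size.

**Lemma C.3.** *Let $Z=W\circ(A+E)$, where $0\le W_{ij}\le w$, $\|W-\mathbf 1\|_{\rm op}\le\Lambda$, and $\|W\circ E\|_{\rm op}\le\xi$. Suppose $A$ has row leverages at most $\kappa_1$. Let $\widehat V$ have $d$ orthonormal columns, with $\|\widehat V\|_{2,\infty}^2\le\kappa$. Put $\Pi=\widehat V\widehat V^\top$ and $R=A(\mathrm{Id}-\Pi)$. Then $\|R_i\|_2\le\sqrt{\kappa_1}\|R\|_{\rm op}$ for all $i$, and $\mathrm{Fit}(\widehat V)$ has the following properties.*

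*(a) It flags at most $4d\kappa\Lambda^2$ rows.*

*(b) Every certified row satisfies $\|\widehat A_i-\Pi A_i\|_2\le2w\|R_i\|_2+2\|\widehat V^\top(W\circ E)_i\|_2$.*

*(c) Summing over certified rows,*

$$\Big(\sum_i\|\widehat A_i-\Pi A_i\|_2^2\Big)^{1/2}\le2\min\{w,\Lambda\sqrt{\kappa_1\kappa}\}\,\|R\|_{\rm F}+2\sqrt d\,\xi.$$

*Proof.* Let $Q=W-\mathbf 1$. The columns of $R$ lie in the column space of $A$, so $R=UF^\top$ with $F=R^\top U$. This gives the bound on $\|R_i\|_2$, and also $\|F\|_{\rm F}=\|R\|_{\rm F}$.

For any matrices $K_j$ of a common size, applying $Q$ to each coordinate separately gives

$$\sum_i\Big\|\sum_jQ_{ij}K_j\Big\|_{\rm F}^2\le\Lambda^2\sum_j\|K_j\|_{\rm F}^2.\tag{C.1}$$

Taking $K_j=\widehat V_j\widehat V_j^\top$, we obtain

$$\sum_i\|G_i-\mathrm{Id}\|_{\rm F}^2\le\Lambda^2\sum_j\|\widehat V_j\|_2^4\le\Lambda^2d\kappa.$$

Each flagged row contributes more than $1/4$ to the left side. This proves (a).

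For a certified row, substituting $A_i=\Pi A_i+R_i$ gives

$$\widehat A_i-\Pi A_i=\widehat VG_i^{-1}\widehat V^\top\big((W\circ R)_i+(W\circ E)_i\big),\qquad\|G_i^{-1}\|_{\rm op}\le2.$$

This proves (b). Since $\|(W\circ E)\widehat V\|_{\rm F}\le\sqrt d\,\xi$, it also proves (c) with the factor $w$.

For the other factor, use $R\widehat V=0$ to write

$$\widehat V^\top(W\circ R)_i=\Big(\sum_jQ_{ij}\widehat V_jF_j^\top\Big)U_i.$$

By (C.1), the squared norms of these vectors sum to at most $\kappa_1\Lambda^2\kappa\|F\|_{\rm F}^2$. ∎

### C.2 Proof of Theorem 3.3

Work on the event of Lemma C.1, and put $\epsilon=C(1+\sqrt r\,\nu)\sqrt m$. Fix a part $I$. Let $\widehat V$ be the basis computed from it, and define $\Pi$ and $R=A(\mathrm{Id}-\Pi)$ as in Lemma C.3.

The column leverages of $A_{I,[m]}$ are at most $\mu^2/m$. So Lemma C.2 gives $\|A_{I,[m]}(\mathrm{Id}-\Pi)\|_{\rm op}\le4\epsilon$. By (F5) and $\operatorname{rank}R\le r$,

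$$\|R\|_{\rm op}\le8\epsilon,\qquad\|R\|_{\rm F}\le8\sqrt r\,\epsilon,\qquad\|R\|_{2,\infty}\le8\mu\epsilon/\sqrt n.\tag{C.2}$$

**Part (a).** Apply Lemma C.3(a) with $d\le2r$, $\kappa=2\mu^2/m$, and $\Lambda=C(1+\nu)\sqrt m$. This bounds the number of flagged rows.

Next, condition on $D$, on the split, and on the noise in the rows of $I$. This fixes $\widehat V$. By (F3) and a union bound, with probability $1-O(n^{-2})$,

$$\max_{i\notin I}\|\widehat V^\top(W\circ E)_i\|_2\le C\sigma\sqrt{r+\log n}.\tag{C.3}$$

By Lemma C.3(b), every certified $i\notin I$ then satisfies

$$\|\widehat A_i-A_i\|_2\le(1+2w)\|R_i\|_2+C\sigma\sqrt{r+\log n}.\tag{C.4}$$

Now use (C.2) and $r/m\le\mu^2/n$. Clipping does not increase the error in any entry.

**Part (b).** By Lemma C.3(c) and (C.2), the certified rows have total squared error at most $Cr\epsilon^2$. A flagged row has error $\Pi(Z_i-A_i)-R_i$. The flagged rows therefore contribute at most

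$$2\|(Z-A)\Pi\|_{\rm F}^2+2\|R\|_{\rm F}^2\le Cr\epsilon^2.$$

Summing over the two parts and the two actions gives $km\cdot\mathrm{err}_k^2\le\|\widehat M-M\|_{\rm F}^2\le Cr\epsilon^2$. Clipping also gives $\mathrm{err}_k\le4$.

**Part (c).** Condition only on the split and on the data in the rows of $I$. This again fixes $\widehat V$. For $i\notin I$ and a unit vector $x$,

$$\Big|\sum_jP_{ij}\langle x,\widehat V_j\rangle^2\Big|\le\|P_i\|_2\Big(\sum_j\langle x,\widehat V_j\rangle^4\Big)^{1/2}\le\nu\sqrt m\cdot\sqrt{2\mu^2/m}\le\frac15.$$

So the matrix $S_i=\sum_j(D_{ij}/\bar p_i)\widehat V_j\widehat V_j^\top$ satisfies $\mathbb ES_i\succeq\frac45\mathrm{Id}$. Its summands have norm at most $2\mu^2/(qm)$. By (F4), $S_i\succeq\frac35\mathrm{Id}$ except with probability at most $2re^{-qm/(80\mu^2)}\le n^{-3}$. Lemma C.1(1) then gives $G_i\succeq\frac56S_i\succeq\frac12\mathrm{Id}$. A union bound over $i$ completes the proof. ∎

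### C.3 An iteration that removes the design bias

**Proposition C.4.** *Let $A$ have rank at most $r$, row leverages at most $\kappa_1$, and column leverages at most $\kappa_2$. Let $W,E,Z,w,\Lambda,\xi$ be as in Lemma C.3, with $w\ge1$ and $\Lambda>0$. Suppose that*

$$\gamma:=\Lambda\sqrt{r\kappa_1\kappa_2}\le c_1/w$$

*for a small absolute constant $c_1$. Given $W,Z,r,\kappa_1,\kappa_2$ and an even $T$, one can compute, in time polynomial in $T$ and the dimensions, a set of columns $J$ and a matrix $\widehat V$ with rows indexed by $J$. The matrix $\widehat V$ has at most $2r$ orthonormal columns, and*

$$|J^c|\le32r\kappa_1\Lambda^2,\qquad\|\widehat V\|_{2,\infty}^2\le4\kappa_2,$$

$$\|A_{\cdot J}(\mathrm{Id}-\widehat V\widehat V^\top)\|_{\rm F}\le C\big(2^{-T}\|A\|_{\rm F}+w\sqrt r\,\xi\big).$$

*Proof.* All constants in this proof are absolute. Put $b_1=32r\kappa_2\Lambda^2$ and $b_2=32r\kappa_1\Lambda^2$. Any set of at most $2b_1$ rows, or at most $2b_2$ columns, has total leverage at most $64\gamma^2\le1/2$. So (F5) applies with $\alpha=1/2$ after deleting such sets. In particular, every submatrix of $A$ used below has row leverages at most $2\kappa_1$ and column leverages at most $2\kappa_2$.

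A *state* is a triple $(I,J,X)$ with $|I^c|\le2b_1$, $|J^c|\le b_2$, and $X\in\mathbb R^{I\times J}$. Its *error* is $\|X-A_{IJ}\|_{\rm F}$. Start with all rows, all columns, and $X=0$. A round has four steps.

1. Compute $\widehat V=\mathrm{Sub}_{\rm F}(X,2\kappa_2)$, with projector $\Pi_V$. Apply $\mathrm{Fit}(\widehat V)$ on the columns $J$ to **all** rows, including those outside $I$. Let $I'$ be the set of certified rows, and let $X^1\in\mathbb R^{I'\times J}$ be their fit.
2. Compute $\widehat U=\mathrm{Sub}_{\rm F}((X^1)^\top,2\kappa_1)$, with projector $\Pi_U$. Apply $\mathrm{Fit}(\widehat U)$ to the transposed data on $I'\times J$. Let $J'\subseteq J$ be the set of certified columns, and let $X^2\in\mathbb R^{I'\times J'}$ be their fit.
3. Set $X^3=X^2+(\mathrm{Id}-\Pi_U)X^1_{\cdot J'}$.
4. Let $X'$ be a best rank-$r$ approximation of $X^3+Z_{I'J'}-W_{I'J'}\circ X^3$.

Lemmas C.2 and C.3(a) give $|I'^c|\le b_1$ and $|J'^c|\le2b_2$. Hence $(J',I',X'^\top)$ is a state for the transposed problem, whose hypotheses have the same form. The next round is run on that problem.

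Let $\delta>0$ be any upper bound on the current error such that $\delta\ge\sqrt r\,\xi$. Put $\eta=\gamma\delta+\sqrt r\,\xi$, so that $\eta\le2\delta$. We bound the next error.

**The two regressions.** Lemma C.2 and (F5) give

$$\|A_{\cdot J}(\mathrm{Id}-\Pi_V)\|_{\rm F}\le4\sqrt2\,\delta.\tag{C.5}$$

Write $A'=A_{I'J}$. By Lemma C.3(c),

$$X^1=A'\Pi_V+F^1,\qquad\|F^1\|_{\rm F}\le C\eta.$$

Thus $\|X^1-A'\|_{\rm F}\le C\delta$. Applying the same two lemmas to the transpose gives

$$\|(\mathrm{Id}-\Pi_U)A'\|_{\rm F}\le C\delta,\qquad X^2=\Pi_UA_{I'J'}+F^2,\qquad\|F^2\|_{\rm F}\le C\eta.\tag{C.6}$$

With $S=(\mathrm{Id}-\Pi_U)A'(\mathrm{Id}-\Pi_V)$, it follows that

$$A_{I'J'}-X^3=S_{\cdot J'}-F^2-(\mathrm{Id}-\Pi_U)F^1_{\cdot J'}.\tag{C.7}$$

**Large and small singular values.** Let $\tau=\delta\sqrt{w/\gamma}$. Split the singular value decomposition as $A'=A_>+A_\le$, according to whether a singular value exceeds $\tau$. Split $S=S_>+S_\le$ correspondingly.

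We have $A_>=A'A_>^\dagger A'$, where the pseudoinverse $A_>^\dagger$ has norm at most $1/\tau$. By (C.5) and (C.6),

$$\|S_>\|_{\rm F}\le\tau^{-1}\|(\mathrm{Id}-\Pi_U)A'\|_{\rm F}\,\|A'(\mathrm{Id}-\Pi_V)\|_{\rm F}\le C\delta^2/\tau.$$

Next, write $A_\le=U_\le\Sigma_\le V_\le^\top$. The rows of $(\mathrm{Id}-\Pi_U)U_\le$ have norm at most $\sqrt{2\kappa_1}+\sqrt{4\kappa_1}\le4\sqrt{\kappa_1}$. Likewise, the rows of $(\mathrm{Id}-\Pi_V)V_\le$ have norm at most $4\sqrt{\kappa_2}$. With $Q=W-\mathbf 1$, (F1) gives

$$\|Q_{I'J}\circ S_\le\|_{\rm op}\le16\Lambda\tau\sqrt{\kappa_1\kappa_2}=16\gamma\tau/\sqrt r.$$

**The projection.** Restrict all matrices to $I'\times J'$. The matrix truncated in step 4 equals

$$A+Q\circ(A-X^3)+W\circ E.$$

By (C.7) and $\|Q\|_\infty\le w$, this is $A+N_1+N_2$, where $N_2=Q\circ S_\le+W\circ E$ and

$$\|N_1\|_{\rm F}\le Cw(\delta^2/\tau+\eta),\qquad\|N_2\|_{\rm op}\le16\gamma\tau/\sqrt r+\xi.$$

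Optimality of $X'$ gives $\|X'-A\|_{\rm F}^2\le2\langle N_1+N_2,X'-A\rangle$. Since $X'-A$ has rank at most $2r$, and $w\gamma\le1$,

$$\|X'-A\|_{\rm F}\le2\|N_1\|_{\rm F}+2\sqrt{2r}\,\|N_2\|_{\rm op}\le C_1\big(\sqrt{w\gamma}\,\delta+w\sqrt r\,\xi\big)$$

for an absolute constant $C_1\ge1$.

Choose $c_1$ small enough that $C_1\sqrt{c_1}\le1/4$ and $64c_1^2\le1/2$. Then the new error is at most $\delta/2$ whenever $\delta\ge4C_1w\sqrt r\,\xi$. By induction, the error after $T$ rounds is at most

$$\max\{2^{-T}\|A\|_{\rm F},\ 4C_1w\sqrt r\,\xi\}.$$

Because $T$ is even, the final state $(I,J,X)$ has the original orientation. Return $J$ and $\mathrm{Sub}_{\rm F}(X,2\kappa_2)$. Lemma C.2 and (C.5) give the stated bounds. ∎

### C.4 Proof of Theorem 3.6

Modify step 2(b) of Algorithm 1 as follows. For each part $I$, run the procedure of Proposition C.4 on the rows of $I$, with $\kappa_1=4\mu^2/n$ and $\kappa_2=\mu^2/m$. Then apply $\mathrm{Fit}(\widehat V)$ to the rows of the other part, using only the returned columns $J$. Fill the remaining entries with zeros. Let $\widehat J$ be the intersection of the four sets $J$ obtained from the two parts and the two actions.

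Work on the event of Lemma C.1. By (F5), the leverage bounds $\kappa_1$ and $\kappa_2$ are valid for $A_{I,[m]}$. Since $\nu\ge1$, we may take $\Lambda=C\nu\sqrt m$ and $\xi=C\sigma\sqrt m$. Then $\gamma\le C\mu\sqrt\beta$, so Proposition C.4 applies when $\beta\le c/\mu^2$.

Each run discards at most $32r\kappa_1\Lambda^2\le C\beta m$ times. By Lemma C.3(a), each final fit flags at most $32r\kappa_2\Lambda^2\le C\beta n$ units.

Let $R=A_{\cdot J}(\mathrm{Id}-\widehat V\widehat V^\top)$, taken over all $n$ rows. Proposition C.4, (F5), and $\|A\|_{\rm F}\le\sqrt{mn}$ give

$$\|R\|_{\rm F}\le C\big(2^{-T}\sqrt{mn}+\sigma\sqrt{rm}\big).$$

Row incoherence then yields

$$\frac{\|R\|_{2,\infty}}{\sqrt m}\le C\mu\Big(2^{-T}+\sigma\sqrt{\frac rn}\Big).$$

The pair $(J,\widehat V)$ depends only on the data in the rows of $I$. Hence (C.3) and (C.4) hold on the columns $J$, by the same argument as before. Substitute the last display into (C.4), restrict to $\widehat J$, and add the errors for the two actions. ∎
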